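# THE NUMBER OF VARIABLES NEEDED TO AGGREGATE A BOUNDED SYSTEM OF INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard methods for aggregating an integer program into a single equation spend one slack variable on every inequality. We show that a system of $m$ inequalities in $n$ variables, with a bounded feasible region and integer entries of magnitude at most $H$, can be reduced in polynomial time to one knapsack equation in $O(n(\log m+\log\log H))$ nonnegative integer variables. The solutions of the equation project onto exactly the integer solutions of the system. If a factor $m^{O(n)}$ is allowed in the running time, $O(n\log m)$ variables suffice for every $H$. Conversely, for $n\ge5$ and $m\ge64n$ we construct systems with $H\le m^2$ for which every such equation has $\Omega(n\log(m/n))$ variables, however large its coefficients. Thus for $n\ge5$ and $m\ge n^2$ the number of variables needed in the worst case is $\Theta(n\log m)$. The lower bound also holds for the combined number of integer variables and inequalities in any mixed-integer formulation. We apply the results to subsets of a box and to existential formulas of linear arithmetic, and show that boundedness cannot be dropped.

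**Keywords:** integer programming, aggregation, knapsack equation, mixed-integer formulation, lower bound, point-line incidences.

## Section 1. Introduction

We consider the set $S$ of solutions of

$$Ax\le b,\qquad x\in\mathbb Z^n, \tag{1.1}$$

where $A$ and $b$ are integral and have $m$ rows. Except in Proposition 6.3, the polyhedron $P=\{x\in\mathbb R^n:Ax\le b\}$ is assumed nonempty and bounded, so that $m>n$. After a translation it lies in $\mathbb R^n_+$. A knapsack equation is an equation

$$\sum_{j=1}^N a_jy_j=a_0,\qquad y\in\mathbb Z^N_+, \tag{1.2}$$

with positive integer data. We say that (1.2) *aggregates* $S$ if the map $y\mapsto(y_1,\dots,y_n)$ takes its set of solutions onto $S$. Any objective function can then be optimized over (1.2) in place of (1.1).

Bradley [71] and Padberg [72] aggregated systems of equations in bounded variables. Kannan [80] did so in polynomial time, with at most one new variable and with no explicit bounds in the final equation. For later work see Poirion, Vu and Liberti [2016] and Jansen, Ohnesorge, Pirotton and Tutas [2025]. To apply any of these methods to (1.1) one first adds $m$ slack variables. New variables cannot in general be avoided; Chvátal and Hammer [77] studied when set packing inequalities can be merged without them.

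The number of variables matters. Kannan used aggregation to transfer a conjectured algorithm for knapsack problems in a fixed number of variables to systems of equations. The algorithm later found by Lenstra [83] handles (1.1) for fixed $n$ and arbitrary $m$. This raises the question of how the dimension of an equivalent knapsack problem must depend on $m$. We prove the following, where $H=\max\{2,\|A\|,\|b\|\}$.

(i) $S$ can be aggregated in polynomial time with $O(n(\log m+\log\log H))$ variables (Theorem 3.1). This is $O(n\log m)$ when the entries have $m^{O(1)}$ digits.

(ii) $S$ can always be aggregated with $O(n\log m)$ variables and a one-to-one projection, in time polynomial for each fixed $n$ (Theorem 2.3).

(iii) For $n\ge5$ and $m\ge64n$, some systems with $H\le m^2$ require $\Omega(n\log(m/n))$ variables (Theorem 5.1). No restriction is placed on the coefficients of the equation or on the time taken to find it.

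So the count $O(n\log m)$ is optimal up to a constant factor when $n\ge5$ and $m\ge n^2$. We do not determine the order for $n=2,3,4$, or when $m$ is only slightly superlinear in $n$.

The usual lower bound arguments do not give (iii). For linear programming formulations one can count faces (Goemans [2015]). But integer hulls of systems with a fixed number of variables and constraints can have arbitrarily many faces (Rubin [70]), and the bounds of Hayes and Larman [83] depend on the size of the coefficients. The midpoint lemma of Lubin, Vielma and Zadik [2022] gives at most $n$, since among any $2^n+1$ points of $S$ there are two whose midpoint is in $S$. Bounds for 0-1 problems, such as those of Cevallos, Weltge and Zenklusen [2018], are necessarily $O(n)$; see Corollary 6.1. To our knowledge (iii) is the first coefficient-free lower bound for the integer points of a polytope that is superlinear in the dimension when new integer variables are allowed.

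Our argument shows that, in any formulation, the solutions lying on a face can be separated from finitely many others by a few axis-parallel boxes in the space of slacks (Section 4). Boxes cannot imitate the incidences of points and lines, and those incidences occur in a polytope of dimension five (Section 5). Ideas taken from elsewhere are credited where they are used.

Our notation is as follows.

- $\|A\|$ is the largest absolute value of an entry of $A$, and $A^i$ is row $i$ of $A$.
- $\mathbb Z_+$ and $\mathbb R_+$ are the nonnegative integers and reals.
- $\operatorname{conv}$ denotes the convex hull, and logarithms are to base 2.
- "p-time" means time polynomial in the binary length of the input.

## Section 2. Aggregation of Bounded Systems and of Disjunctions

A *bounded system* is a system of linear equations and inequalities with integer data, in integer variables that all carry explicit lower and upper bounds. Its *size* is the number of variables plus the number of inequalities other than these bounds. Equations are not counted. The first lemma is a form of Theorems 2.1 and 3.2 of Kannan [80]. We include a proof for completeness.

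**Lemma 2.1.** A bounded system of size $t$ can be converted in p-time into a knapsack equation with at most $2t+1$ variables, whose solutions correspond one-to-one to those of the system. Variables with lower bound 0 are retained unchanged.

*Proof.* Translate the variables and add slacks. This gives $r$ equations $Cy=d$ in at most $2t$ nonnegative integer variables, and an integer $B\ge1$ that bounds $\sum_j y_j$ on all solutions. Let $c=\max\{1,\|C\|,\|d\|\}$ and $\lambda=c(B+2)+1$. Take one more nonnegative variable $y'$, write $\sigma=y'+\sum_jy_j$, and form the equation

$$\lambda^r(\sigma-B)+\sum_{i=1}^r\lambda^{i-1}(C^iy-d_i)=0. \tag{2.1}$$

Since $c\sum_i\lambda^{i-1}<\lambda^r$, this is a knapsack equation. Each solution of $Cy=d$ extends to exactly one solution of (2.1).

Conversely, let (2.1) hold. We have $|C^iy-d_i|\le c(\sigma+1)$. If $\sigma\ne B$, this is at most $(\lambda-1)|\sigma-B|$. The sum in (2.1) then has magnitude at most $(\lambda^r-1)|\sigma-B|$, which is impossible. So $\sigma=B$ and all $|C^iy-d_i|<\lambda$. The first nonzero number $C^iy-d_i$ would be divisible by $\lambda$, so there is none. □

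The next lemma stores many alternatives in the digits of one number and extracts one of them with logarithmically many variables. Kratsch [2013] used this device on tables of constants to prove lower bounds for kernelization. Here the digits are affine functions. The formulations of Vielma and Nemhauser [2011] have logarithmically many binary variables, but we must count all the variables.

**Lemma 2.2.** Let $x$ be a vector of integer variables with explicit bounds. Let $K$ systems in $x$ be given, each of $f$ inequalities with integer data. In p-time we can add bounded variables and constraints of total size $f+9\lceil\log K\rceil$ with the following property. For each $x$ within its bounds, the number of solutions extending $x$ equals the number of given systems that $x$ satisfies.

*Proof.* By adding infeasible systems, assume $K=2^h$. Number the systems $A_kx\le b_k$ from $0$ to $K-1$. Choose an integer $W$ exceeding every $|(b_k-A_kx)_i|$ for $x$ within its bounds. Put $V=(2W)^f$ and

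$$E_k(x)=\sum_{i=1}^f(2W)^{i-1}\bigl(W+(b_k-A_kx)_i\bigr),\qquad z_h=\sum_{k=0}^{K-1}V^kE_k(x).$$

Then $z_h$ is an affine function of $x$ whose digits in base $V$ are the $E_k(x)$. System $k$ holds exactly when all $f$ digits of $E_k(x)$ in base $2W$ are at least $W$.

For $j=h,\dots,1$ put $R_j=V^{2^{j-1}}$. Introduce $\beta_j\in\{0,1\}$ and $u_j,v_j,u_j',v_j'\in\{0,\dots,R_j-1\}$, subject to

$$u_j,v_j\le R_j\beta_j,\qquad u_j',v_j'\le R_j(1-\beta_j),\qquad z_j=(u_j+u_j')+R_j(v_j+v_j').$$

Here $z_{j-1}$ is an abbreviation for $u_j+v_j'$. If $0\le z_j<R_j^2$, these constraints have exactly two solutions. In one, $z_{j-1}$ consists of the lower half of the $2^j$ base-$V$ digits of $z_j$. In the other it consists of the upper half. Hence each $x$ has exactly $K$ extensions, one for each $k$, and $z_0=E_k(x)$ in the $k$th.

Finally, introduce $t_1,\dots,t_f\in\{0,\dots,W-1\}$ and require

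$$z_0=\sum_{i=1}^f(2W)^{i-1}(W+t_i).$$

This has one solution if $x$ satisfies system $k$ and none otherwise. All the numbers used have polynomial length. □

**Theorem 2.3.** The set $S$ is aggregated, with a one-to-one projection, by a knapsack equation in $O(n\log m)$ variables. The equation can be found in time $m^{O(n)}$ times a polynomial in the input length.

*Proof.* For every nonempty face $F$ of $P$, let $c(F)$ be the average of a maximal affinely independent set of vertices of $F$. This point lies in the relative interior of $F$. Each chain of faces $F_0\subset\dots\subset F_j$ gives a relatively open simplex with vertices $c(F_0),\dots,c(F_j)$. These simplices form a barycentric subdivision, so they partition $P$.

Every face has at most $m$ facets. Hence there are at most $m^n$ maximal chains and at most $2^{n+1}m^n$ chains, and they can be listed in the stated time. An open simplex of dimension $j$ is given by $n-j$ equations and $j+1$ strict inequalities with integer data of polynomial length. Its integer points are therefore given by $2n+1$ weak inequalities, repetitions being allowed.

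By Cramer's rule, $0\le x_j\le(nH)^n$ on $P$. Lemma 2.2 gives a bounded system of size $O(n\log m)$ in which each point of $S$ has one extension and other points have none. Now apply Lemma 2.1. □

## Section 3. Polynomial-Time Aggregation of Inequalities

**Theorem 3.1.** Given $A$ and $b$ as in (1.1), we can find in p-time a knapsack equation in $O(n(\log m+\log\log H))$ variables that aggregates $S$.

We first describe the idea. There is no time to list the cells of a subdivision. Instead, the variables choose a parallelepiped containing $x$, one pair of opposite facets at a time. The system must then verify that the parallelepiped lies in $P$. This means checking $m(n+1)$ signs with far fewer than $m$ variables. Lemma 3.3 turns the signs into a single sum of fractions, and Lemma 3.4 tests that sum by congruences.

For a positive integer $D$, the *$D$-grid* is the sequence

$$\theta_0=0,\qquad\theta_{k+1}=\theta_k+1+\lfloor\theta_k/D\rfloor .$$

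Since $\theta_1=1$ and $\theta_{k+1}\ge(1+1/D)\theta_k$, it has $O(D\log X)$ terms not exceeding a given $X\ge2$.

Write $s_i(x)=b_i-A^ix$ and $q=(nH)^n$. On $S$, each $s_i$ is an integer between $0$ and $U=H+nHq$. A *slab* is a condition

$$\alpha\le s_i(x)\le\alpha+\omega,\qquad\omega=\lfloor\alpha/(2n)\rfloor,$$

where $\alpha\le U$ is a term of the $2n$-grid. For each $i$, every point of $S$ lies in one of these slabs. The number $J$ of slabs satisfies $\log J=O(\log m+\log\log H)$.

A *choice* is a sequence of $n$ slabs $(i_j,\alpha_j,\omega_j)$. It is *regular* if the rows $A^{i_1},\dots,A^{i_n}$ are independent. A regular choice determines points $v_0,\dots,v_n$ by

$$s_{i_j}(v_t)=\alpha_j+n\omega_j\delta_{jt}\qquad(j=1,\dots,n), \tag{3.1}$$

where $\delta_{jt}$ is Kronecker's symbol. The choice is *safe* if it is regular and all the $v_t$ lie in $P$. Geometrically spaced slacks go back to Hayes and Larman [83]. Goemans and Rothvoss [2020] used them to cover $S$ by parallelepipeds inside $P$.

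**Lemma 3.2.** An integer point lies in $S$ if and only if it lies in all the slabs of some safe choice.

*Proof.* Let $x$ lie in the slabs of a safe choice. Write $s_{i_j}(x)=\alpha_j+\mu_j\omega_j$ with $0\le\mu_j\le1$. Then $x=v_0+\sum_j(\mu_j/n)(v_j-v_0)$, so $x\in P$.

Conversely, let $x\in S$. Since $P$ is bounded, $A$ has rank $n$. For $\varepsilon>0$, divide each row $A^i$ by $s_i(x)+\varepsilon$, and take $n$ of the resulting rows with the largest absolute determinant. The same indices $i_1,\dots,i_n$ occur for arbitrarily small $\varepsilon$. Write $A^i=\sum_jc_{ij}A^{i_j}$. By Cramer's rule and maximality, letting $\varepsilon\to0$,

$$|c_{ij}|\,s_{i_j}(x)\le s_i(x)\qquad\text{for all } i,j .$$

Choose the slab for row $i_j$ that contains $x$. Then $\omega_j\le s_{i_j}(x)/(2n)$. Also $|s_{i_j}(v_t)-s_{i_j}(x)|$ is at most $\omega_j$ if $j\ne t$, and at most $n\omega_j$ if $j=t$. Hence

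$$|s_i(v_t)-s_i(x)|\le\sum_j|c_{ij}|\,|s_{i_j}(v_t)-s_{i_j}(x)|\le s_i(x).$$

So $s_i(v_t)\ge0$ for all $i$ and $t$, and the choice is safe. □

Rational approximation of the sign function with geometrically spaced nodes is classical (Newman [64]). Beigel, Reingold and Spielman [95] used it to merge several sign tests into one. We need a version whose terms all have degree two.

**Lemma 3.3.** Let $D\ge4$, let $\theta_0,\dots,\theta_L$ be the initial terms of the $D$-grid, and put

$$F(\sigma)=\sum_{k=0}^{L-1}(\theta_{k+1}-\theta_k)\frac{\sigma}{\sigma^2+\theta_k^2}.$$

If $D\le|\sigma|\le\theta_L/D$, then $\left|F(\sigma)-\frac\pi2\operatorname{sign}\sigma\right|\le 8/D$.

*Proof.* As $F$ is odd, assume $\sigma>0$. The function $\sigma/(\sigma^2+\theta^2)$ decreases in $\theta\ge0$ and has integral $\pi/2$. The sum $F(\sigma)$ is a left Riemann sum for it, so

$$F(\sigma)\ge\pi/2-\sigma/\theta_L\ge\pi/2-1/D.$$

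Next, $\theta_{k+1}-\theta_k\le(\sigma+\theta_k)/D\le(2/D)\sqrt{\sigma^2+\theta_k^2}$. Thus the function falls by a factor of at most $(1+2/D)^2$ in each step, and $F(\sigma)\le(1+2/D)^2\pi/2\le\pi/2+8/D$. □

The point of the next lemma is that the size of the system does not depend on the number of terms in the sum.

**Lemma 3.4.** Let $\kappa=(\kappa_1,\dots,\kappa_d)$ range over $\{1,\dots,J\}^d$, where $J\ge2$. For $l=1,\dots,\Lambda$, let $c_l$ and $w_l$ be integral row and column vectors of length $d$. Let $G_l(\kappa)$ be an integral $d\times d$ matrix whose row $t$ depends only on $\kappa_t$ and is given by a table. When all these matrices are nonsingular, put

$$\varphi(\kappa)=\sum_{l=1}^{\Lambda}c_lG_l(\kappa)^{-1}w_l .$$

In p-time we can construct a bounded system of size $O(d\log J)$, having the $\kappa_t$ among its variables, such that:

(a) if all $G_l(\kappa)$ are nonsingular and $\varphi(\kappa)\ge1/2$, then $\kappa$ extends to a solution;

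(b) if $\kappa$ extends to a solution, then all $G_l(\kappa)$ are nonsingular and $\varphi(\kappa)>-1/2$.

*Proof.* For each $l$ and each unit vector $e_j$, append a term with matrix $G_l$, with $w=e_j$ and with $c=0$. This does not change $\varphi$. Let $\Lambda$ now be the total number of terms, and write $\varphi_l=c_lG_l^{-1}w_l$.

Let $g\ge2$ bound the magnitudes of all the entries, and put

$$E=(dg)^{d+1},\qquad B=E^\Lambda,\qquad T=3\Lambda^2EB^2 .$$

Every minor of $G_l$, and $\varphi_l$ when it is defined, has magnitude at most $E$. We use Gödel's moduli

$$p_l=1+(T+l)\,\Lambda!\,,\qquad M=\prod_lp_l,\qquad M_l=M/p_l .$$

They are pairwise coprime. Indeed, a prime dividing $p_l$ and $p_{l'}$ divides $(l-l')\Lambda!$ and hence $\Lambda!$, which is impossible. Since $p_l>T$ and $0\le1-p_1/p_l\le\Lambda/T$, the number $\psi=\sum_l\varphi_l/p_l$ satisfies

$$|\psi|\le\frac1{3B^2},\qquad|p_1\psi-\varphi|\le\frac13 . \tag{3.2}$$

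By the Chinese remainder theorem, find $\hat G(\kappa)$ and $\hat c$ congruent to $G_l(\kappa)$ and $c_l$ modulo $p_l$ for every $l$. This is done for each table entry separately, so row $t$ of $\hat G$ depends only on $\kappa_t$. Put $\hat w=\sum_lM_lw_l$. The system has variables $\kappa$, $\Delta$, $R$ and $Y=(Y_1,\dots,Y_d)$, and is

$$\begin{gathered}1\le\Delta\le B,\qquad 0\le Y_j\le M-1,\qquad0\le R\le \lfloor M/(2B)\rfloor,\\ \hat G(\kappa)Y\equiv\Delta\hat w,\qquad \hat cY\equiv R\pmod M.\end{gathered} \tag{3.3}$$

Each of the $d+1$ congruences becomes an equation on adding one bounded variable for the quotient. Row $t$ of the matrix equation is then a disjunction of $J$ pairs of equations, one equation of each pair fixing $\kappa_t$. By Lemma 2.2 the total size is $O(d\log J)$. All the numbers have polynomial length.

To prove (a), put $\Delta=\prod_l|\det G_l|\le B$. The vectors $y_l=\Delta G_l^{-1}w_l$ are integral. Let $Y$ be $\sum_lM_ly_l$ reduced modulo $M$, and let $R=\sum_lM_lc_ly_l=M\Delta\psi$. The congruences hold modulo each $p_l$. By (3.2), $\psi>0$ and $R\le M/(3B)$. So (3.3) holds.

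To prove (b), suppose (3.3) holds. Since $M_l$ is invertible modulo $p_l$, there are integral vectors $y_l$ with $Y\equiv\sum_lM_ly_l\pmod M$. The congruences then give

$$G_ly_l\equiv\Delta w_l\pmod{p_l},\qquad \frac RM-\sum_l\frac{c_ly_l}{p_l}\in\mathbb Z . \tag{3.4}$$

Suppose some $G_l$ is singular. Then $zG_l=0$ for an integral row vector $z$ with $\|z\|\le E$ and some $z_j\ne0$. Apply (3.4) to the appended term with this matrix and $w=e_j$. Its modulus must divide $\Delta z_j$. This is impossible, as $0<|\Delta z_j|\le BE<T$.

So all the matrices are nonsingular. By (3.4), $(c_ly_l-\Delta\varphi_l)/p_l$ is an integer multiple of $1/\det G_l$. Therefore $R/M-\Delta\psi$ is a fraction with denominator $\prod_l|\det G_l|\le B$. Its magnitude is at most $1/(2B)+1/(3B)<1/B$, so it is zero. Hence $\psi\ge0$, and (3.2) gives $\varphi\ge-1/3$. □

*Proof of Theorem 3.1.* By Cramer's rule we can compute in p-time an integer $\Gamma\ge1$ such that, for every regular choice, each $s_i(v_t)$ is a fraction with numerator and denominator of magnitude at most $\Gamma$. Put $Q=m(n+1)$, $D=32Q$ and

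$$\sigma_{it}=D\,\bigl(2\Gamma s_i(v_t)+1\bigr)\qquad(1\le i\le m,\ 0\le t\le n).$$

Then $D\le|\sigma_{it}|\le3D\Gamma^2$, and $\sigma_{it}>0$ exactly when $s_i(v_t)\ge0$.

Let $L$ be the first index at which the $D$-grid reaches or exceeds $3D^2\Gamma^2$. It is polynomially bounded. Let $\tau$ be an integer within $3/4$ of $(Q-1)\pi/2$. If exactly $\nu$ of the $\sigma_{it}$ are negative, Lemma 3.3 shows that $\sum F(\sigma_{it})$ is within $1/4$ of $(Q-2\nu)\pi/2$. Since $\pi/2-1>1/2$, every regular choice satisfies

$$\sum_{i,t}F(\sigma_{it})-\tau\quad\begin{cases}>1/2&\text{if it is safe,}\\<-1/2&\text{otherwise.}\end{cases} \tag{3.5}$$

We now put (3.5) in the form required by Lemma 3.4, with $d=2n+2$. For $j\le n$, let $\kappa_j=\kappa_{n+j}$ be the number of the $j$th chosen slab. For each triple $(i,t,k)$ with $k<L$, write $\sigma_{it}=\gamma_0+\gamma v_t$. The integer $\gamma_0$ and the integral row vector $\gamma$ depend only on $i$. Put $r_j=b_{i_j}-\alpha_j-n\omega_j\delta_{jt}$, and consider the following square system in $\xi,\zeta\in\mathbb R$ and $X,Z\in\mathbb R^n$:

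$$\begin{gathered}A^{i_j}X-r_j\xi=0\quad(j=1,\dots,n),\qquad A^{i_j}Z-r_j\zeta=0\quad(j=1,\dots,n),\\ \gamma_0\xi+\gamma X+\theta_k\zeta=1,\qquad\gamma_0\zeta+\gamma Z-\theta_k\xi=0 .\end{gathered}$$

Rows $j$ and $n+j$ depend only on the $j$th slab, and the last two rows are constant. For a regular choice, (3.1) gives $X=\xi v_t$ and $Z=\zeta v_t$. The last two equations become $\sigma_{it}\xi+\theta_k\zeta=1$ and $\sigma_{it}\zeta=\theta_k\xi$. So the system is nonsingular and

$$\xi=\frac{\sigma_{it}}{\sigma_{it}^2+\theta_k^2}.$$

Let $G_l$ and $w_l$ be its matrix and right side, and let $c_l$ be the linear form $(\theta_{k+1}-\theta_k)\xi$.

Add two more terms. The first has the identity matrix and value $-\tau$. The second has $c=0$, $w=0$, and a block diagonal matrix made of the rows $A^{i_1},\dots,A^{i_n}$ and an identity block. This matrix is nonsingular exactly when the choice is regular. By (3.5) and Lemma 3.4, we obtain a bounded system of size $O(n\log J)$ that is solvable for exactly the safe choices.

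Finally, add variables $0\le x_j\le q$. For each $j\le n$, use Lemma 2.2 to impose the disjunction, over all slabs $a$, of the conditions "$\kappa_j=a$ and $x$ lies in slab $a$". The size remains $O(n\log J)$. By Lemma 3.2, the vectors $x$ that extend to solutions are exactly the points of $S$. Lemma 2.1 completes the proof. □

## Section 4. The Solutions on a Face Are Cut Out by Few Boxes

For the lower bound we allow more general formulations. A *mixed set* with $p$ integer variables and $N$ inequalities is a set

$$Y=\{y\in\mathbb Z^p\times\mathbb R^{p'}:\ Cy=d,\ C'y\le d'\},$$

where $C'$ has $N$ rows. The data are arbitrary real numbers. The numbers of equations and of continuous variables are unrestricted. From now on $s(y)=d'-C'y\in\mathbb R^N$ denotes the vector of slacks of $Y$. A *box* is a product of closed intervals.

**Theorem 4.1.** Let $X$ be a finite subset of $Y$, and let $\ell$ be an affine function that is nonnegative on $Y$. There are at most $2^{p+4N}$ boxes in $\mathbb R^N$ such that, for $y\in X$, we have $\ell(y)=0$ if and only if $s(y)$ lies in one of the boxes.

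The proof combines the parity argument of Doignon [73] with the reflection argument of Hayes and Larman [83]. The latter needs a separate cell for each order of magnitude of each slack. We avoid this by measuring slacks relative to points that maximize their product.

*Proof.* Let $T=\{y\in X:\ell(y)=0\}$. Choose $\delta>0$ not exceeding any nonzero difference $|s_i(y)-s_i(z)|$ with $y,z\in X$. Put $t_i=s_i+\delta$. For $w\in Y$ let

$$E(w)=\Bigl\{y\in\operatorname{conv}T:\ \prod_{i=1}^N\Bigl(1+\frac{t_i(y)}{t_i(w)}\Bigr)\le2^N\Bigr\}.$$

**Claim 4.2.** $T$ is covered by at most $2^p$ sets $E(w)$ with $w\in Y$ and $\ell(w)=0$.

*Proof.* Put $T_1=T$. As long as $T_a$ is nonempty, let $w_a$ maximize $\prod_it_i$ on the compact set $Y\cap\operatorname{conv}T_a$, and put $T_{a+1}=T_a\setminus E(w_a)$. Clearly $\ell(w_a)=0$.

Suppose this produces more than $2^p$ points. Then for some $a<b$ the integer coordinates of $w_a$ and $w_b$ agree modulo 2. Their midpoint $w$ lies in $Y\cap\operatorname{conv}T_a$. The function $\sum_i\log(1+t_i(y)/t_i(w_a))$ is concave in $y$ and exceeds $N$ on $T_b$. Hence it exceeds $N$ at $w_b$. It follows that

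$$\prod_i\frac{t_i(w)}{t_i(w_a)}=2^{-N}\prod_i\Bigl(1+\frac{t_i(w_b)}{t_i(w_a)}\Bigr)>1,$$

contrary to the choice of $w_a$. □

Fix one of these points $w$. For $c\in\mathbb Z^N_+$, the *cell* $c$ is the set of $\sigma\in\mathbb R^N$ such that $\lfloor2(\sigma_i+\delta)/t_i(w)\rfloor=c_i$ for all $i$.

**Claim 4.3.** If $y\in T$, $z\in X$, and $s(y)$ and $s(z)$ lie in the same cell, then $z\in T$.

*Proof.* Let $\Delta_i=|s_i(y)-s_i(z)|$. Then $2\Delta_i<s_i(w)+\delta$. Either $\Delta_i=0$ or $\Delta_i\ge\delta$, and in both cases $\Delta_i\le s_i(w)$. So $w+y-z$ has nonnegative slacks. It also satisfies the equations and the integrality conditions, so it lies in $Y$. Hence $0\le\ell(w+y-z)=-\ell(z)$, and $\ell(z)=0$. □

It remains to count cells. If $y\in E(w)$ and $s(y)$ lies in cell $c$, then $\prod_i(c_i+2)\le4^N$. The number of such $c$ is at most

$$\sum_{c\in\mathbb Z^N_+}\Bigl(\frac{4^N}{\prod_i(c_i+2)}\Bigr)^2=16^N\Bigl(\frac{\pi^2}6-1\Bigr)^N\le16^N .$$

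Thus $s(T)$ is covered by at most $2^p16^N$ cells, each of which meets it. Replace each cell by the smallest box containing its points of $s(T)$. By Claim 4.3 these boxes have the required property. □

## Section 5. A Lower Bound on the Number of Variables

**Theorem 5.1.** Let $n\ge5$ and $m\ge64n$. There is a system (1.1), with at most $m$ inequalities and $H\le m^2$, whose solution set $S$ has the following property. Let $Y_1,\dots,Y_K$ be mixed sets, each with at most $p$ integer variables and at most $N$ inequalities. Let $\pi_1,\dots,\pi_K$ be affine maps such that $\bigcup_j\pi_j(Y_j)$ has the same convex hull as $S$. Then

$$\log K+p+16N\ \ge\ \frac{n}{243}\log\frac mn . \tag{5.1}$$

In particular, every knapsack equation that aggregates $S$ has at least $n\log(m/n)/4131$ variables.

We need a bound on incidences between points and boxes. Basit, Chernikov, Starchenko, Tao and Tran [2021] proved bounds of this kind in fixed dimension, and observed that they separate boxes from lines. The form below allows the dimension to grow. Its proof is the divide and conquer method of Bentley [80].

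**Lemma 5.2.** Let $X$ be a family of at most $2^h$ points of $\mathbb R^N$, where $h\in\mathbb Z_+$, and let $\mathcal B$ be a finite family of boxes. Repetitions are allowed. Suppose that $|X'||\mathcal B'|\le\gamma^2$ whenever every point of $X'\subseteq X$ lies in every box of $\mathcal B'\subseteq\mathcal B$. Then for $0<\eta\le1$ the number of incidences is at most

$$\gamma\,(1+\eta)^h\,\eta^{-2N}\sqrt{|X||\mathcal B|}.$$

*Proof.* Replace each point $\sigma$ by $(\sigma,-\sigma)$, and each box $\{l\le\sigma\le u\}$ by the *corner* $(u,-l)$. Incidence now means that the point is at most the corner in every coordinate. For such incidences in any dimension $d$ we prove the bound with $\eta^{-d}$ in place of $\eta^{-2N}$, by induction on $h$.

If $h=0$ or $d=0$, the incident pairs form one product $X'\times\mathcal B'$. Their number is at most $\gamma^2$ and at most $|X||\mathcal B|$, hence at most the geometric mean of the two.

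Otherwise sort the points by the last coordinate. Split them into a lower part $X_1$ and an upper part $X_2$, each of size at most $2^{h-1}$. Let $\mathcal B_2$ consist of the corners whose last coordinate is at least that of every point of $X_1$. Let $\mathcal B_1$ be the rest. There are no incidences between $X_2$ and $\mathcal B_1$. Between $X_1$ and $\mathcal B_2$ the last coordinate can be dropped. By induction the total is at most

$$\gamma(1+\eta)^{h-1}\eta^{-d}\Bigl(\sqrt{|X_1||\mathcal B_1|}+\sqrt{|X_2||\mathcal B_2|}+\eta\sqrt{|X_1||\mathcal B_2|}\Bigr).$$

By the Cauchy–Schwarz inequality, the last factor is at most $(1+\eta)\sqrt{|X||\mathcal B|}$. □

*Proof of Theorem 5.1.* Let $k=\lfloor n/5\rfloor$. Let $\rho\ge2$ be the largest integer with $8^\rho\le m/n$, and put $r=2^\rho$. We use the standard configuration of Elekes [2002]. It consists of the grid

$$G=\{1,\dots,r\}\times\{1,\dots,2r^2\}$$

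in the $(u,v)$-plane and the set $\mathcal L$ of lines $v=\alpha u+\beta$ with integers $1\le\alpha\le r$ and $1\le\beta\le r^2$. There are $2r^3$ points and $r^3$ lines. Each line contains exactly $r$ of the points, and each point lies on at most $r$ of the lines.

Put $\nu(u,v)=(u,v,u^2,uv,v^2)$. For a polynomial $f(u,v)$ of degree at most two, let $\hat f$ be the affine function on $\mathbb R^5$ with $\hat f\circ\nu=f$. Consider the polynomials

$$\begin{aligned}&(v-\alpha u-\beta)^2&&\text{for each line of }\mathcal L,\\&(u-c)(u-c-1),\quad(v-c)(v-c-1)&&\text{for }c=0,\dots,2r^2,\\&(u+v-c)^2&&\text{for }c=1,\dots,3r^2 .\end{aligned} \tag{5.2}$$

There are at most $3r^3$ of them, and all are nonnegative on $\mathbb Z^2$.

Divide the first $5k$ coordinates of $x$ into blocks $x^{(1)},\dots,x^{(k)}$ of five. Let $P$ be defined by $0\le x_i\le4r^4$ for all $i$, and by $\hat f(x^{(j)})\ge0$ for all $j$ and all $f$ in (5.2). The number of inequalities is at most $3kr^3+2n\le m$. The entries have magnitude at most $9r^4\le m^2$.

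For $g=(g_1,\dots,g_k)\in G^k$, put $x(g)=(\nu(g_1),\dots,\nu(g_k),0,\dots,0)$. This is a point of $S$.

**Claim 5.3.** Each $x(g)$ is a vertex of $P$.

*Proof.* Let $g_j=(u_0,v_0)$, $U=u-u_0$ and $V=v-v_0$. The five polynomials $U(U\pm1)$, $V(V\pm1)$ and $(U+V)^2$ occur in (5.2). They are linearly independent and vanish at $g_j$. So they give five independent tight inequalities in block $j$. The remaining coordinates are at their lower bounds. □

Call $g\in G^k$ and $\lambda\in\mathcal L^k$ *incident* if $g_j$ lies on $\lambda_j$ for every $j$. There are $r^{4k}$ incident pairs. Let $\ell_\lambda$ be the sum over $j$ of the function $\hat f(x^{(j)})$ belonging to the line $\lambda_j$. Then $\ell_\lambda\ge0$ on $P$, and $\ell_\lambda(x(g))=0$ exactly when $g$ and $\lambda$ are incident.

**Claim 5.4.** If every member of $G'\subseteq G^k$ is incident with every member of $\mathcal L'\subseteq\mathcal L^k$, then $|G'||\mathcal L'|\le r^k$.

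*Proof.* Assume both sets are nonempty, and project them to the $j$th factor. We obtain some points and some lines, with every point on every line. So there is only one point or only one line, and the product of the two numbers is at most $r$. Multiply over $j$. □

Now take a formulation as in the theorem. Every $\pi_j(Y_j)$ lies in $P$. By Claim 5.3, each $x(g)$ is an extreme point of $\operatorname{conv}S$, so it belongs to some $\pi_j(Y_j)$. Hence there is one mixed set $Y$, with map $\pi$, such that the set $G^*=\{g:x(g)\in\pi(Y)\}$ takes part in at least $r^{4k}/K$ incident pairs. We may assume that $Y$ has exactly $N$ inequalities. For each $g\in G^*$ choose $y(g)\in Y$ with $\pi(y(g))=x(g)$.

For each $\lambda$ incident with some member of $G^*$, apply Theorem 4.1 to the points $y(g)$ and the function $\ell_\lambda\circ\pi$. Keep the box that contains $s(y(g))$ for the most $g$. It accounts for at least a fraction $2^{-p-4N}$ of the members of $G^*$ incident with $\lambda$, and for no other member of $G^*$.

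By Claim 5.4, Lemma 5.2 applies to these points and boxes with $\gamma=r^{k/2}$ and $h=k(3\rho+1)$. Taking $\eta=1/64$, we get

$$\frac{r^{4k}}{K\,2^{p+4N}}\le r^{k/2}\Bigl(\frac{65}{64}\Bigr)^h2^{12N}(2r^6)^{k/2}.$$

We have $\log(65/64)<1/42$ and, as $\rho\ge2$, also $h\le7k(\rho-1)$. Taking logarithms,

$$\log K+p+16N\ \ge\ \frac{k(\rho-1)}2-\frac h{42}\ \ge\ \frac{k(\rho-1)}3 .$$

Since $k\ge n/9$ and $\rho-1\ge(\rho+1)/3>\frac19\log(m/n)$, this proves (5.1). The solution set of (1.2) is a mixed set with $p=N$, and $17\cdot243=4131$. This gives the last assertion. □

**Corollary 5.5.** Let $N(n,m)$ be the least number of variables that suffices to aggregate every system (1.1) with $n$ variables, at most $m$ inequalities and a bounded feasible region. For $n\ge5$ and $m\ge n^2$ we have $N(n,m)=\Theta(n\log m)$, with absolute constants.

*Proof.* The upper bound is Theorem 2.3. For the lower bound use Theorem 5.1 and $\log(m/n)\ge\frac12\log m$. Only finitely many pairs satisfy $n^2\le m<64n$, and they affect only the constant. □

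## Section 6. Two Applications, and the Need for Boundedness

The first application says that, in the worst case, the integer points of a polytope need as many variables as an arbitrary subset of a box, up to a constant factor.

**Corollary 6.1.** For $q\ge1$, every subset of $\{0,\dots,q\}^n$ can be aggregated with $O(n\log(q+1))$ variables. For $n\ge5$ and $q\ge1024$, the set of integer points of some polytope in $[0,q]^n$ requires $\Omega(n\log q)$ variables.

*Proof.* A single point is described by $2n$ inequalities, so Lemmas 2.2 and 2.1 give the first assertion. For the second, let $r=2^\rho$ be the largest power of two with $4r^4\le q$. Then $\rho\ge2$ and $\log q<4\rho+6\le7\rho$. Use the polytope of Theorem 5.1 with $m=nr^3$. □

The second says that arbitrary Boolean combinations of inequalities are, in the worst case, no more economical than a single equation. By Theorem 2.3, every $S$ is defined by an existential formula containing $O(n\log m)$ inequalities.

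**Corollary 6.2.** Let $S$ be the set of Theorem 5.1. Suppose that $S=\{x\in\mathbb Z^n:\exists z\in\mathbb Z^p\ \Phi(x,z)\}$, where $p$ is arbitrary and $\Phi$ is a Boolean combination of $t$ linear inequalities with integer data. Then $18t+n\ge n\log(m/n)/243$.

*Proof.* The coefficient columns of $z$ generate a lattice in $\mathbb Z^t$. Passing to a basis of it, we may assume $p\le t$. Over the integers, the negation of an inequality is again a weak inequality. So $\Phi$ is a disjunction of at most $2^t$ systems of $t$ inequalities in at most $n+t$ integer variables. Apply (5.1). □

Finally we consider unbounded regions. An equation with positive coefficients has finitely many solutions, so it is only fair to allow several equations with coefficients of either sign. Even then no bound logarithmic in $m$ is possible.

**Proposition 6.3.** For each $m\ge3$ there is a rational cone $P\subseteq\mathbb R^3_+$ with $m$ facets and the following property. If $C$ and $d$ are integral and $Y=\{y\in\mathbb Z_+^N:Cy=d\}$ projects onto $P\cap\mathbb Z^3$, then $N=\Omega(\sqrt{m/\log m})$.

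*Proof.* Fiorini, Rothvoss and Tiwary [2012] proved that some convex $m$-gon with integer vertices is not the projection of any polyhedron with fewer than $c\sqrt{m/\log m}$ inequalities, where $c>0$ is an absolute constant. Place this polygon in the nonnegative part of the plane $x_3=1$, and let $P$ be the cone over it.

The integer hull of a rational polyhedron, if nonempty, is a polyhedron with the same recession cone (Meyer [74]). So $\operatorname{conv}Y$ is a polyhedron with recession cone $R=\{y\ge0:Cy=0\}$. It projects onto $\operatorname{conv}(P\cap\mathbb Z^3)=P$, and therefore $R$ projects onto $P$. The polyhedron $\{y\in R:y_3=1\}$ has $N$ inequalities and projects onto the polygon. □
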